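# Plug-in Machine Learning for Conditional Moment Restrictions: The Convex Hull Sets the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional moment restriction (CMR) can be solved by learning its two conditional expectations separately and then matching them by least squares. Shao et al. (2025) call this estimator DML-CMR and state that it converges at rate $N^{-1/2}$ whenever both learners converge at rate $o(N^{-1/4})$. We determine what it can achieve with the best possible learners. Let $\mathcal G$ be an arbitrary bounded class of first-stage functions, and let the class, the restriction and the learners be accurate to within $\varepsilon$. Up to logarithmic factors and a constant in the argument of $\rho$, the optimal rate is
$$N^{-1/2}+\varepsilon\,\rho(N\varepsilon^2),$$
where $\rho(t)$ is the radius at which the *convex hull* of $\mathcal G$ has local entropy $t$. One refitting step, applied to any black-box learner, attains this rate, and no learner can beat it. The $N^{-1/4}$ requirement must therefore be placed on the convex hull. For some ReLU classes learnable at rate $o(N^{-1/4})$, every pair of accurate learners leaves a first-order error, even when the restriction is exact. The same results determine when a single regression fit can be plugged into each member of an arbitrary family of linear functionals with bounded representers.

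## 1. Introduction

A *conditional moment restriction* specifies an unknown function $f_0$ through an outcome $Y$, a regressor $X$ and a conditioning variable $C$:
$$\mathbb E[Y-f_0(X)\mid C]=0. \tag{P}$$
Instrumental variable (IV) regression and proximal causal learning are the best-known instances. Two-stage methods first learn the conditional expectations in (P) and then solve the estimated equation.

Shao, Soleymani, Quinzan and Kwiatkowska (2025) propose a fully modular method of this kind, DML-CMR. One learner fits $\mathbb E[Y\mid C]$ and another fits $\mathbb E[f_\theta(X)\mid C]$. The second stage minimises the squared distance between the fits on held-out data, without looking at an outcome again. They state that this is root-$N$ consistent once the nuisance classes have critical radius $o(N^{-1/4})$. As Section 4.1 explains, their argument does not apply to this score, and the nuisance errors enter at first order.

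That observation leaves the main question open. First-order errors are harmless for some learners: series estimators and undersmoothed kernels can be plugged in, and in two-stage least squares the two biases cancel. Suitably trained neural networks might behave in the same way. We therefore ask: *for which function classes does there exist any accurate learner that can be plugged in?* The outcome learner does not know the direction in which its error will be measured, so this is a form of the plug-in problem of Bickel and Ritov (2003).

We answer the question for arbitrary bounded classes, up to logarithmic factors. Our contributions are as follows.

- We give a refitting step that preserves the accuracy of any learner and makes it asymptotically linear in every direction of $\mathcal G$. The remainder is controlled by one number, the local entropy radius of the convex hull (Theorem 6 and Lemma 8).
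- We prove a matching lower bound for every class and every learner (Theorem 9).
- We deduce a valid limit theorem for DML-CMR with smooth nonlinear $f_\theta$ (Theorem 10), and its optimal rate over all separately trained first stages (Theorem 11).
- We bound what cancellation between the two biases can achieve (Theorem 13). We also show that no accurate learners give the root-$N$ rate on certain ReLU classes, and that a logarithm in the general result is unavoidable (Section 5).

## 2. Related Works

### 2.1 Conditional Moment Restrictions

Sieve estimators for (P) go back to Newey and Powell (2003) and Ai and Chen (2003). Hartford et al. (2017) introduced a neural two-stage method. Orthogonal scores that use raw outcomes give root-$N$ inference with learned instruments (Belloni et al., 2012; Chernozhukov et al., 2018). Ghassami et al. (2025) debias the projected squared error in that way. Shen et al. (2026) study inference when the equation has no exact solution. We keep the second stage fixed and optimise over the learners.

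### 2.2 Debiasing and the Plug-in Property

Sufficient conditions for plug-in efficiency are known for kernels (Goldstein and Messer, 1992), series and sieves (Newey, 1994; Shen, 1997), nonparametric maximum likelihood (Nickl, 2007) and the highly adaptive lasso (van der Laan et al., 2023). Bickel and Ritov (2003) show that a rate-optimal estimator cannot in general serve all bounded linear functionals, and give positive results for smaller families. From this literature we take the idea that the optimality conditions of a fit solve the relevant score equations.

Refitting residuals against a test class is the multiaccuracy step of Hébert-Johnson et al. (2018), which Kim et al. (2022) use for inference on unspecified target populations. Hu et al. (2022) characterise its sample complexity by dual metric entropy, up to polynomial factors in the tolerance. That precision does not resolve the root-$N$ question. Structure-agnostic theory (Balakrishnan et al., 2023; Gu et al., 2026; Gu, 2026) supplies our black-box viewpoint, but concerns estimators built for one known target. We know of no earlier matching bounds for accurate plug-in learners over an arbitrary class of directions.

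### 2.3 Entropy of Convex Hulls

Lemma 8 is a local, random-design version of a mean-width estimate that Milman and Szarek (2001) proved up to logarithmic factors. Its proof uses Maurey's sampling argument (Pisier, 1981). The covering argument in Proposition 15 follows Lifshits (2012). Lemma 17 is a change-of-expectation inequality of the type used by Derumigny and Schmidt-Hieber (2023).

## 3. Preliminaries

### Notations

The law of $C$ is $\mu$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the separable space $L_2(\mu)$. We write $P_n$ and $\|\cdot\|_n$ for empirical means and norms. The set $\operatorname{aco}\mathcal B$ consists of the finite sums $\sum a_ih_i$ with $h_i\in\mathcal B$ and $\sum|a_i|\le1$. With independent random signs $\sigma_i$, the local Rademacher complexity is
$$\mathcal R_n(\mathcal H,r)=\mathbb E\sup_{h\in\mathcal H,\ \|h\|\le r}\Big|\frac1n\sum_{i\le n}\sigma_ih(C_i)\Big|.$$

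Throughout, $\mathcal G$ is a nonempty class of measurable functions with values in $[-1,1]$, $T=\operatorname{aco}\mathcal G$, and
$$\sqrt{(\log N)/N}\le\varepsilon\le N^{-1/4}.$$
The objects $\mu$, $\mathcal G$ and $\varepsilon$ may vary with $N$. Constants in $\lesssim$ depend only on the quantities $d,\operatorname{diam}\Theta,B,c_0,K,\kappa,a$ introduced below, and $N$ is assumed to exceed such a constant.

### 3.1 Conditional Moment Restrictions

**Assumption 1 (Parameterisation).** *We have $|Y|\le1$, the set $\Theta\subset\mathbb R^d$ is compact and convex, and $f_\theta=\sum_j\beta_j(\theta)\Phi_j$ with $|\Phi_j|\le1$. Each $\beta_j$ is twice continuously differentiable, with value, gradient and Hessian bounded in norm by $w_j$, where $\sum_jw_j\le B$.*

This includes linear models. By a Fourier expansion in $\theta$, it also includes every $f_\theta$ with $d+3$ uniformly bounded derivatives on a neighbourhood of $\Theta$. Put
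$$s_0=\mathbb E[Y\mid C],\qquad \pi_j=\mathbb E[\Phi_j(X)\mid C],\qquad g_\theta=\sum_j\beta_j(\theta)\pi_j .$$
The target $\theta_0$ minimises $\|s_0-g_\theta\|$, so it solves (P) whenever $\Theta$ contains a solution. Let $G_0=\nabla_\theta g_{\theta_0}$ and $\Gamma=\mathbb E[G_0G_0^\top]$.

**Definition 2 (Model).** *Fix $c_0\in(0,1]$. The model $\mathcal P(\mathcal G,\varepsilon)$ consists of the laws with $C\sim\mu$ such that:*

*(a) $\Theta$ contains the ball of radius $c_0$ around $\theta_0$, and $\|g_\theta-g_{\theta_0}\|^2\ge c_0|\theta-\theta_0|^2$ on $\Theta$;*

*(b) $\|s_0-g_{\theta_0}\|\le\varepsilon$;*

*(c) every coordinate of $G_0$ is within $\varepsilon$ of a member of $\mathcal G$.*

Part (a) is strong identification and implies $\Gamma\succeq c_0I$. Parts (b) and (c) allow approximation errors of the same order as the learning error. The *scalar model* is $f_\theta(x)=\theta x$ with $|X|\le1$ and $\Theta=[-2,2]$. There $G_0=\pi=\mathbb E[X\mid C]$.

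### 3.2 The DML-CMR Estimator

Split $N$ independent observations into $K\ge3$ folds $I_k$ of size $n=N/K$.

**Definition 3 (Separate first stage).** *A separate first stage computes $\hat s_k$ from $(C_i,Y_i)_{i\notin I_k}$ and the functions $\hat\pi_{k,j}$ from $(C_i,X_i)_{i\notin I_k}$, all with values in $[-2,2]$. It may be randomised and may know $\mu$, $\mathcal G$, $\varepsilon$ and the family $f_\theta$. It is $\eta$-accurate at a law if $\mathbb E\|\hat s_k-s_0\|^2\le\eta^2$ and $\mathbb E\|\hat\pi_{k,j}-\pi_j\|^2\le\eta^2$ for all $j,k$.*

With $\hat g_{k,\theta}=\sum_j\beta_j(\theta)\hat\pi_{k,j}$, the DML-CMR estimator is
$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \frac1N\sum_k\sum_{i\in I_k}\big(\hat s_k(C_i)-\hat g_{k,\theta}(C_i)\big)^2 .$$
Shao et al. (2025) use the case in which $\hat\pi_{k,j}$ integrates $\Phi_j$ against a fitted conditional law. A bar denotes an average over folds, as in $\bar s=K^{-1}\sum_k\hat s_k$. The number $\kappa\ge1$ is a fixed constant.

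## 4. Solving CMRs by Plug-in

All proofs are in Appendix A.

### 4.1 The Score and Its First-Order Error

The score $\psi=(s-g_\theta)^2$ is nonnegative and vanishes at an exact solution of (P). Its derivative in the nuisances is therefore zero, but so is its derivative $J_0$ in $\theta$. The theorem of Chernozhukov et al. (2018) invoked by Shao et al. (2025) needs $J_0$ to be nonsingular, so it does not apply. The correct expansion is the following.

**Proposition 4.** *Under Assumption 1, at every law in $\mathcal P(\mathcal G,\varepsilon)$ where the first stage is $\kappa\varepsilon$-accurate,*
$$\mathbb E\Big|\Gamma(\hat\theta-\theta_0)-\big\langle G_0,\ (\bar s-s_0)-(\bar g_{\theta_0}-g_{\theta_0})\big\rangle\Big|\lesssim\varepsilon^2. \tag{1}$$

Accuracy alone bounds the inner product only by $O(\varepsilon)$. To improve on this, a learner needs a small bias along $G_0$, a direction that the outcome learner does not know.

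### 4.2 A Refitted First Stage

Let $\mathcal B$ be a countable dictionary of functions bounded by one, and let $r\ge\varepsilon$.

> **Algorithm 1: Convex refitting**
>
> **Input:** a pilot $\tilde s$ with values in $[-1,1]$, and $n$ observations $(C_i,Y_i)$ independent of it.
>
> 1. Set $\mathcal H=(\varepsilon/r)\operatorname{aco}\mathcal B$.
> 2. Minimise $P_n(Y-\tilde s-h)^2$ over $\mathcal H$. Stop at any $\hat h\in\mathcal H$ such that $P_n[(Y-\tilde s-\hat h)(h-\hat h)]\le\varepsilon^2$ for all $h\in\mathcal H$.
>
> **Output:** $\hat s=\tilde s+\hat h$.

The stopping rule can always be met, because it holds with zero tolerance at the minimiser over the closure of the set of fitted vectors.

**Condition 5 (Dictionary).** *For a constant $a$, every $g\in\mathcal G$ is within $ar$ of a member of $\operatorname{aco}\mathcal B$, and $\mathcal R_n(\operatorname{aco}\mathcal B,r)\le a\varepsilon r$.*

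**Theorem 6 (Refitting).** *Suppose that $|Y|\le1$, Condition 5 holds and $\mathbb E\|\tilde s-s_0\|^2\le\kappa^2\varepsilon^2$. Then $\mathbb E\|\hat s-s_0\|^2\lesssim\varepsilon^2$. Moreover, for every $g$ within $\varepsilon$ of a member of $\mathcal G$,*
$$\mathbb E\big|\langle g,\hat s-s_0\rangle-P_n[g\,(Y-s_0)]\big|\lesssim\varepsilon r .$$

It remains to find the best dictionary and to decide whether another kind of learner could do better.

### 4.3 Theoretical Analysis

**Definition 7 (Hull radius).** *Let $M(u)$ be the largest cardinality of a subset of $\{h\in T:\|h\|\le u\}$ with pairwise distances at least $u/4$. Set*
$$\rho(t)=\inf\{u>0:\log M(u)\le t\},\qquad \bar\rho=\varepsilon+\rho(N\varepsilon^2).$$

Rescaling towards the origin shows that $M$ is nonincreasing. Also $\rho(t)\le8$.

**Lemma 8 (A dictionary for every class).** *For every $\mathcal G$ there is a finite $\mathcal B\subset T$ that satisfies Condition 5 with $r=\bar\rho\log^2(e+1/\bar\rho)$ and with $a$ depending only on $K$.*

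The lemma assumes nothing about the entropy of $T$ below the scale $\bar\rho$. Passing to a net removes those scales, but taking the convex hull of the net creates them again. The proof shows that the new ones cost only logarithms.

**Theorem 9 (Lower bound for every learner).** *Fix a known function $s_*$ with $|s_*|\le1/2$. Consider the laws with $Y\in\{-1,1\}$ and $\|s_0-s_*\|\le\varepsilon$. Let $\hat s$ be any estimator from $N$ observations with $\mathbb E\|\hat s-s_0\|^2\le\kappa^2\varepsilon^2$ at all these laws. Let $R$ be the supremum of $|\mathbb E\langle g,\hat s-s_0\rangle|$ over these laws and over $g\in\mathcal G$. Then*
$$\max\{128R,\ 2\varepsilon^2\}\ \ge\ \varepsilon\,\rho(2^{17}\kappa^2N\varepsilon^2).$$

These three results concern ordinary regression, and together they determine the smallest plug-in remainder for an arbitrary class of directions. For example, $\mathcal G$ could consist of rescaled density ratios of possible target populations.

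We now return to CMRs. The *refitted first stage* for fold $k$ trains pilots outside $I_k\cup I_{k+1}$, with indices taken cyclically. It then runs Algorithm 1 on $I_{k+1}$, once with label $Y$ and once with each label $\Phi_j(X)$.

**Theorem 10 (Convergence of refitted DML-CMR).** *Suppose that Assumption 1 and Condition 5 hold. At every law in $\mathcal P(\mathcal G,\varepsilon)$ where the pilots are $\kappa\varepsilon$-accurate, the refitted first stage is $O(\varepsilon)$-accurate, and*
$$\mathbb E\Big|\hat\theta-\theta_0-\Gamma^{-1}P_N\big[G_0(C)\,(Y-f_{\theta_0}(X))\big]\Big|\lesssim\varepsilon r .$$
*If also $\varepsilon r=o(N^{-1/2})$, and $\Gamma$ and $\Sigma=\operatorname{Var}\big(G_0(Y-f_{\theta_0}(X))\big)$ converge, then $\sqrt N(\hat\theta-\theta_0)$ is asymptotically centred normal with covariance $\lim\Gamma^{-1}\Sigma\Gamma^{-1}$.*

If $\mathcal G$ is countable and its convex hull has critical radius at most $\varepsilon=o(N^{-1/4})$, we may take $\mathcal B=\mathcal G$ and $r=\varepsilon$. No logarithm is lost in that case.

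Let $\mathfrak R$ be the infimum of $\sup_{\mathcal P(\mathcal G,\varepsilon)}\mathbb E|\hat\theta-\theta_0|$ over all separate first stages that are $\kappa\varepsilon$-accurate throughout $\mathcal P(\mathcal G,\varepsilon)$.

**Theorem 11 (The optimal plug-in rate).** *Consider the scalar model. Suppose that $\|g\|^2\ge c_0$ on $\mathcal G$, and that $\mathcal G$ has an $\varepsilon$-net with at most $e^{N\varepsilon^2}$ elements. There is $\kappa_0=\kappa_0(c_0,K)$ such that, for every fixed $\kappa\ge\kappa_0$,*
$$N^{-1/2}+\varepsilon\,\rho(2^{17}\kappa^2N\varepsilon^2)\ \lesssim\ \mathfrak R\ \lesssim\ N^{-1/2}+\varepsilon\,\bar\rho\,\log^2(e+1/\bar\rho).$$

The net assumption only ensures that $\mathcal G$ can be learned at rate $\varepsilon$. Root-$N$ estimation requires, in addition, that $\rho(t)\lesssim t^{-1/2}$ at $t\asymp N\varepsilon^2$. This condition is also sufficient, up to a factor $\log^2N$ in the risk.

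At $\varepsilon=N^{-1/4}$, it is the usual local entropy condition for learning the *convex hull* at rate $N^{-1/4}$ (Yang and Barron, 1999). The orthogonal score $\hat\pi(C)(Y-\theta X)$ needs no such condition, since its bias is $\langle\hat\pi-\pi,s_0-\theta_0\pi\rangle=O(\varepsilon^2)$.

**Remark 12 (Context variables).** The lower bound also holds for exact restrictions with a context term. Take $f_\theta(x,c)=\theta x+\phi(c)$ and $\hat g_\theta=\theta\hat\pi+\phi$, and let the worst case include all $\phi$ with $|\phi|\le1$ and $\|\phi\|\le\varepsilon$. Here the first stage is trained without reference to the structural class, as in Shao et al. (2025).

### 4.4 Exact Restrictions and Cancellation

Suppose that (P) is exact and one linear smoother is applied to both $Y$ and $X$. The two biases in (1) then cancel. The next theorem limits what any pair of learners can gain in this way.

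Let $\chi_1,\chi_2,\chi_3$ be orthonormal sign-valued functions orthogonal to $\mathcal G$, such as three extra randomised instruments. Put
$$\mathcal G^+=\{(g\pm\chi_j)/2:\ g\in\mathcal G\cup\{0\},\ j\le3\}.$$

**Theorem 13 (Limits of cancellation).** *Let $f_\theta(x)=\theta^\top x$ with $x\in[-1,1]^3$, $\Theta=[-2,2]^3$ and $c_0=1/8$. Consider the laws in $\mathcal P(\mathcal G^+,\varepsilon)$ that satisfy (P) exactly. Every separate first stage that is $\kappa\varepsilon$-accurate at these laws satisfies*
$$\sup\mathbb E|\hat\theta-\theta_0|\gtrsim N^{-1/2}+\varepsilon\,\rho(2^{17}\kappa^2N\varepsilon^2)^3,$$
*where $\rho$ is the hull radius of $\mathcal G$.*

Thus even with cancellation, the error can be $o(\varepsilon)$ only if the hull radius tends to zero.

## 5. Examples

### 5.1 ReLU First Stages

**Proposition 14.** *Let $\mathcal G$ consist of $M$ orthonormal sign-valued functions, with $N\le M\le e^{\sqrt N}$. In the scalar model, consider the laws with $\pi\in\mathcal G$ and $|\theta_0|\le1$ that satisfy (P) exactly. Every separate first stage that is $N^{-1/4}$-accurate at these laws satisfies*
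$$\sup\mathbb E|\hat\theta-\theta_0|\ge\sqrt{(\log M)/(8N)} .$$

Take the parities on the uniform cube $\{-1,1\}^p$, with $p=\lceil N^{1-2\alpha}\rceil$ and $1/4<\alpha<1/2$. Each parity is a piecewise linear function of a sum of coordinates, and hence a one-hidden-layer ReLU network with at most $p+1$ units.

Both nuisances lie in $\{\theta g:|\theta|\le1,\ g\in\mathcal G\}$, which has critical radius $O(N^{-\alpha})=o(N^{-1/4})$. The instrument is strong and there is no approximation error. Yet every accurate pair of learners gives DML-CMR a worst-case error of order at least $N^{-\alpha}$.

### 5.2 A Logarithm Is Necessary

**Proposition 15.** *For every large $N$, there are $\mu$, $\mathcal G$ and $\varepsilon$ satisfying the hypotheses of Theorem 11, with $c_0=1/4$, such that $\mathfrak R\gtrsim(N^{-1/2}+\varepsilon\bar\rho)\log N$.*

## 6. Conclusion

Whether an accurate learner can be plugged in is decided by the convex hull of the directions in which its error may be measured. When that hull is small, one convex refit makes any accurate learner usable. When it is large, no separate training procedure suffices.

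Three limitations remain. The general upper bound has two logarithms, of which we prove one necessary. For exact restrictions known to the learners, our general bounds have powers one and three of the hull radius and do not match. Finally, the dictionary of Lemma 8 depends on $\mu$ and $\varepsilon$, and we make no claim that it can be computed efficiently.

## Appendix A. Proofs

### A.1 Proof of Proposition 4

In empirical norms and inner products over all $N$ observations, each fitted function is evaluated on its held-out fold. Put $r_0=s_0-g_{\theta_0}$, $u=\hat s-\hat g_{\theta_0}$ and
$$D=\sum_jw_j|\hat\pi_j-\pi_j|,\qquad \zeta=\sum_{j,l}w_jw_l\,|(P_N-P)\pi_j\pi_l|,$$
$$\eta=\|\hat s-s_0\|_N+\|D\|_N+\|r_0\|_N+\zeta .$$
Minkowski's inequality and independence of the folds give $\mathbb E\eta^2\lesssim\varepsilon^2$. Also $\|u\|_N\le\eta$.

Suppose that $\eta$ is below a small constant. Since $\|g_\theta-g_{\theta_0}\|_N^2\ge(c_0-\zeta)|\theta-\theta_0|^2$, minimality of $\hat\theta$ gives
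$$\sqrt{c_0/2}\,|\hat\theta-\theta_0|\le\|g_{\hat\theta}-g_{\theta_0}\|_N\le2\|u\|_N+2\|D\|_N\le4\eta .$$
Hence $\hat\theta$ is interior, and $\langle\nabla\hat g_{\hat\theta},\hat s-\hat g_{\hat\theta}\rangle_N=0$. We have $\|\hat s-\hat g_{\hat\theta}\|_N\le\eta$, and Taylor's theorem gives
$$\|\nabla\hat g_{\hat\theta}-G_0\|_N\lesssim\eta,\qquad \|\hat g_{\hat\theta}-\hat g_{\theta_0}-G_0^\top(\hat\theta-\theta_0)\|_N\lesssim\eta^2 .$$
The matrix $P_NG_0G_0^\top$ is within $\zeta$ of $\Gamma$. Therefore
$$|\Gamma(\hat\theta-\theta_0)-\langle G_0,u\rangle_N|\lesssim\eta^2 .$$
The left side is bounded, so this also holds when $\eta$ exceeds the small constant.

Conditioning on the training data of each fold gives
$$\mathbb E|\langle G_0,u\rangle_N-\langle G_0,\bar u\rangle|\lesssim\varepsilon/\sqrt N\le\varepsilon^2 .$$
Finally, $\langle G_0,r_0\rangle=0$ because $\theta_0$ is an interior minimiser. ∎

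### A.2 Proof of Theorem 6

Let $\lambda=\varepsilon/r\le1$ and $\xi=Y-s_0(C)$. Since $\operatorname{aco}\mathcal B$ is star-shaped, $\mathcal R_n(\mathcal H,t)\le a\varepsilon t$ for all $t\ge\varepsilon$. Fix $g'\in\operatorname{aco}\mathcal B$ with $\|g-g'\|\lesssim r$.

Consider the suprema of $|P_n\xi h|$, $|(P_n-P)g'h|$ and $|(P_n-P)h^2|$ over $h\in\mathcal H$ with $\|h\|\le t$. Symmetrisation and contraction bound their means by a multiple of $\varepsilon t$. By Talagrand's inequality (Bousquet, 2002), each is at most twice its mean plus a multiple of $t\sqrt{x/n}+x/n$, with probability at least $1-e^{-x}$.

Take $x=\log N\le N\varepsilon^2$. With probability at least $1-3/N$, all three suprema are at most $c_1\varepsilon t$, where $c_1\ge1$ does not depend on $t$. Choose $t=2c_1\varepsilon$, and rescale any longer $h$ to norm $t$. On this event, every $h\in\mathcal H$ satisfies
$$|P_n\xi h|+|(P_n-P)g'h|\lesssim\varepsilon(\varepsilon+\|h\|),\qquad \|h\|\le\max\{t,\sqrt2\|h\|_n\}. \tag{2}$$

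Put $v=\|\tilde s-s_0\|_n$, so that $\mathbb Ev^2\lesssim\varepsilon^2$. The stopping rule at $h=\pm\lambda g'$, together with (2), gives
$$\begin{aligned}\lambda|P_n(Y-\hat s)g'|&\le\varepsilon^2+P_n\xi\hat h+v\|\hat h\|_n-\|\hat h\|_n^2\\&\le c_2(\varepsilon^2+v^2)-\tfrac12\|\hat h\|_n^2 .\end{aligned}$$
The exceptional event has probability $O(\varepsilon^2)$, and the quantities here are bounded. Hence
$$\mathbb E\|\hat h\|^2\lesssim\varepsilon^2,\qquad\mathbb E|P_n(Y-\hat s)g'|\lesssim\varepsilon r,\qquad\mathbb E|(P_n-P)g'\hat h|\lesssim\varepsilon^2 .$$
The first bound proves accuracy. For the expansion, write
$$\begin{aligned}\langle g,\hat s-s_0\rangle-P_n\xi g={}&\langle g-g',\hat s-s_0\rangle-P_n\xi(g-g')-(P_n-P)g'(\tilde s-s_0)\\&-P_n(Y-\hat s)g'-(P_n-P)g'\hat h .\end{aligned}$$
The first three terms have mean absolute values $O(r\varepsilon)$, $O(r/\sqrt n)$ and $O(\varepsilon/\sqrt n)$. All five are therefore $O(\varepsilon r)$. ∎

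### A.3 Proof of Lemma 8

Put $t=N\varepsilon^2$ and $u_j=2^{j+1}\bar\rho$. Let $L$ be the least positive integer with $u_L\ge1$, so that $L\lesssim\log(e+1/\bar\rho)$.

*Nets.* We have $M(u)\le e^t$ for $u\ge\bar\rho$. For $h_0\in T$, the map $h\mapsto(h-h_0)/2$ sends $T$ into $T$. Hence every ball in $T$ of radius $v\ge u_0$ is covered by at most $e^t$ balls of radius $v/2$ centred in $T$.

Let $\mathcal N_j\ni0$ be a maximal subset of $T$ with pairwise distances greater than $u_j$. Repeated halving gives
$$\log|\{q\in\mathcal N_j:\|q\|\le u_l\}|\le(l-j+1)t\qquad(l\ge j). \tag{3}$$
Set $\mathcal B=\mathcal N_0\cup(-\mathcal N_0)$, so that $\log|\mathcal B|\lesssim Lt$. Choose $Q:T\to\mathcal B$ equal to the identity on $\mathcal B$, with $\|Q(h)-h\|\le u_0$. This gives the approximation part of Condition 5.

*Finite sets.* Let $\nu(h)=n^{-1}\sum_i\sigma_ih(C_i)$. Suppose a fixed set $F$ has $\log|F|\le bt$ with $b\ge1$, and that its members satisfy $|f|\le2$ and $\|f\|\le u$. Bernstein's inequality and a union bound give, with probability at least $1-N^{-2}$,
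$$\max_{f\in F}|\nu(f)|\lesssim u\varepsilon\sqrt b+b\varepsilon^2. \tag{4}$$
We apply (4) to at most $L^2+1\le N$ sets, and work on the event where all these bounds hold.

For nonzero $q\in\mathcal N_0$, let $l\in\{1,\dots,L\}$ be least with $\|q\|\le u_l$. Put $q_0=q$ and $q_l=0$, and for $0<j<l$ choose $q_j\in\mathcal N_j$ within $u_j$ of $q$. The link $q_j-q_{j+1}$ has norm at most $3u_j$. By (3), it belongs to a set depending only on $(j,l)$, with log-cardinality at most $2(l-j+2)t$. Summing (4) over $j$ yields
$$|\nu(q)|\lesssim\varepsilon\|q\|+L^2\varepsilon^2\qquad(q\in\mathcal B). \tag{5}$$
Next define the set of midpoint defects
$$\mathcal D=\{(q+q')/2-q'':\ q,q',q''\in\mathcal B\}\cap\{\|\cdot\|\le2u_0\}.$$
Since $\log|\mathcal D|\lesssim Lt$ and $\varepsilon\le\bar\rho$, (4) gives $\max_{\mathcal D}|\nu|\lesssim L\varepsilon\bar\rho$.

*The convex hull.* Any $h\in\operatorname{aco}\mathcal B$ is the mean of a random element of $\mathcal B$. Draw $4^L$ independent copies, and write $\mathbb E'$ for expectation over them. Let $A_j$ be the average of the first $2^j$ copies and $A_j'$ the average of the next $2^j$.

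Then $\mathbb E'Q(A_0)=h$. Since $A_{j+1}=(A_j+A_j')/2$,
$$\mathbb E'Q(A_j)-\mathbb E'Q(A_{j+1})=\mathbb E'\Big[\frac{Q(A_j)+Q(A'_j)}2-Q(A_{j+1})\Big]\in\operatorname{conv}\mathcal D .$$
Telescoping gives
$$h\in\mathbb E'Q(A_{2L})+2L\operatorname{conv}\mathcal D .$$
Moreover, $\mathbb E'\|Q(A_{2L})\|\le\|h\|+2^{-L}+u_0\le\|h\|+2u_0$. By (5),
$$|\nu(h)|\lesssim\varepsilon\|h\|+L^2\varepsilon\bar\rho\qquad\text{for all }h\in\operatorname{aco}\mathcal B .$$
The exceptional event contributes at most $1/N$ to the expected supremum. Thus $\mathcal R_n(\operatorname{aco}\mathcal B,r)\lesssim\varepsilon r$. ∎

### A.4 Proof of Theorem 9

For $|s|\le1$, let $\mathbb E_s$ refer to $N$ observations with $Y\in\{-1,1\}$ and $\mathbb E[Y\mid C]=s$. For an estimator $\hat s$, write $b(s)=\mathbb E_s\hat s-s$.

**Lemma 16.** *Let $|s_*|\le1/2$. Suppose that $s_1,\dots,s_M$ satisfy $|s_i|\le1$, $\|s_i-s_*\|\le\varepsilon$ and $\mathbb E_{s_i}\|\hat s-s_i\|^2\le\kappa^2\varepsilon^2$. Suppose also that, for $i\ne j$,*
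$$\|s_i-s_j\|\ge\varepsilon/32,\qquad|\langle s_i-s_j,b(s_i)-b(s_j)\rangle|\le\tfrac12\|s_i-s_j\|^2 .$$
*Then $\log M\le2^{17}\kappa^2N\varepsilon^2$.*

*Proof.* The means $m_i=\mathbb E_{s_i}\hat s$ satisfy $\langle s_i-s_j,m_i-m_j\rangle\ge\|s_i-s_j\|^2/2$. They are therefore $\varepsilon/64$-separated.

Average $J=\lceil2^{15}\kappa^2\rceil$ independent copies of $\hat s$ and select the nearest $m_i$. By Chebyshev's inequality, this errs with probability at most $128^2\kappa^2/J\le1/2$.

For one observation, the Kullback–Leibler divergence between the laws of $s_i$ and $s_*$ is at most $\int(s_i-s_*)^2/(1-s_*^2)\,d\mu\le4\varepsilon^2/3$. Fano's inequality gives $\frac12\log M\le\frac43JN\varepsilon^2+\log2$, which implies the claim. ∎

To prove the theorem, put $u=\max\{2\varepsilon,128R/\varepsilon\}$ and $\lambda=\varepsilon/u\le1/2$. Let $h_1,\dots,h_M$ be any packing counted by $M(u)$, and set $s_i=s_*+\lambda h_i$. These functions are $\varepsilon/4$-separated.

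By linearity, $|\langle h,b(s_i)\rangle|\le R$ holds for all $h\in T$. Thus
$$|\langle s_i-s_j,b(s_i)-b(s_j)\rangle|\le4\lambda R\le\varepsilon^2/32\le\tfrac12\|s_i-s_j\|^2 .$$
Lemma 16 gives $\rho(2^{17}\kappa^2N\varepsilon^2)\le u$. ∎

### A.5 Proofs of Theorems 10 and 11

*Theorem 10.* Apply Theorem 6 to every fold, every label and every coordinate of $G_0$. Sum over labels using $\sum_j|\beta_j(\theta_0)|\le B$. Each observation is used in exactly one refitting fold. The inner product in (1) therefore equals
$$P_N\big[G_0\,(Y-f_{\theta_0}(X)-r_0)\big]$$
up to $O(\varepsilon r)$ in mean. The term $P_NG_0r_0$ is centred and has standard deviation $O(\varepsilon/\sqrt N)$. This proves the expansion. Its summands are bounded and centred, so Lindeberg's theorem gives the limit. ∎

*Theorem 11, upper bound.* Least squares over a finite class $F$ bounded by one has mean squared error at most
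$$2\min_{f\in F}\|f-s_0\|^2+O\big((1+\log|F|)/n\big)$$
(Györfi et al., 2002, Theorem 7.1). For the pilot of $\pi$, use the $\varepsilon$-net of $\mathcal G$. For the pilot of $s_0$, use the multiples of its elements by $\varepsilon\mathbb Z\cap[-2,2]$, clipped to $[-1,1]$. Both pilots are $O(\varepsilon)$-accurate. Lemma 8 and Theorem 10 give the bound.

*Theorem 11, lower bound.* Take $g\in\mathcal G$, and take $s$ with $|s|\le1$ and $\|s\|\le\varepsilon$. Given $C$, let $X$ and $Y$ be independent signs with means $g$ and $s$. Then $\theta_0=\langle g,s\rangle/\|g\|^2=O(\varepsilon)$, and this law belongs to $\mathcal P(\mathcal G,\varepsilon)$.

The term $\theta_0\langle g,\bar\pi-g\rangle$ in (1) is $O(\varepsilon^2)$ in mean, and $\Gamma\le1$. Hence
$$\mathbb E|\hat\theta-\theta_0|\ge|\mathbb E_s\langle g,\bar s-s\rangle|-O(\varepsilon^2). \tag{6}$$
The law of $\bar s$ does not depend on $g$, so Theorem 9 applies with $s_*=0$. It gives
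$$\mathfrak R+\varepsilon^2\gtrsim\varepsilon\,\rho(2^{17}\kappa^2N\varepsilon^2).$$
Le Cam's two-point bound, with $s=0$ and $s=g/(2\sqrt N)$, gives $\mathfrak R\gtrsim N^{-1/2}\ge\varepsilon^2$. Combining the two proves the theorem.

For Remark 12, the same law satisfies (P) exactly with $\phi=s$ and $\theta_0=0$. Proposition 4 again gives (6). The two-point bound uses $\phi=0$. ∎

### A.6 Proof of Theorem 13

Let $R$ be the worst-case risk, and let $b$ be the bias of $\bar s$. Take $g,g'\in\mathcal G$, $|\tau|\le\varepsilon$, and $\Delta$ with $\|\Delta\|\le\varepsilon$ and $|\Delta|\le1/4$. Given $C$, let $X_1,X_2,X_3,Y$ be independent signs with means
$$\pi_1=\tfrac12\chi_1+\Delta,\qquad\pi_2=\tfrac12(g\pm\chi_2),\qquad\pi_3=\tfrac12(g'\pm\chi_3),\qquad s_0=\pi_1+\tau\pi_2 .$$
Then (P) holds with $\theta_0=(1,\tau,0)$. Also $\|v^\top\pi\|\ge(1/2-\varepsilon)|v|$, so the law is in the model. A two-point bound in $\tau$ gives $R\gtrsim N^{-1/2}\ge\varepsilon^2$.

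The biases $e_j=\mathbb E\bar\pi_j-\pi_j$ do not depend on $\tau$, and $\|e_j\|\le\kappa\varepsilon$. The third coordinate of (1) gives
$$|\langle\pi_3,\ b(\pi_1+\tau\pi_2)-e_1-\tau e_2\rangle|\lesssim R .$$
Subtract the case $\tau=0$, and then add the two choices of sign in $\pi_3$. This removes $e_1$ and yields
$$\sup_{h\in T}|\langle h,\ b(\pi_1+\tau\pi_2)-b(\pi_1)\rangle|\lesssim R. \tag{7}$$
Two such steps, with opposite signs of $\chi_2$, move $\Delta$ to $\Delta+\tau g$.

Put $t=2^{17}\kappa^2N\varepsilon^2$ and $u=\rho(t)/2\le4$. If $u<2\varepsilon$, the claim follows from $R\gtrsim N^{-1/2}$. Otherwise choose a packing $h_1,\dots,h_M$ counted by $M(u)$, with $\log M>t$.

Let $m=\lceil300/u^2\rceil$. Draw $m$ independent elements $g_{ij}\in\pm\mathcal G\cup\{0\}$ with mean $h_i$. By Doob's inequality, with probability at least $1-256/(mu^2)>0$,
$$\max_{l\le m}\Big\|\frac1m\sum_{j\le l}(g_{ij}-h_i)\Big\|\le u/16 .$$
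Fix such draws, and set
$$\lambda=\frac{\varepsilon}{4u}\le\frac18,\qquad s_i=\frac{\chi_1}2+\frac\lambda m\sum_{j\le m}g_{ij}.$$
The $s_i$ are $\varepsilon/32$-separated. Each is reached from $\chi_1/2$ in at most $2m$ steps of the form (7), with $|\tau|=\lambda/m\le\varepsilon/300$. Along the way, $\|\Delta\|\le\varepsilon/2$ and $|\Delta|\le1/4$. Since $s_i-s_j\in2\lambda T$,
$$|\langle s_i-s_j,b(s_i)-b(s_j)\rangle|\lesssim\lambda mR\lesssim\varepsilon R/u^3 .$$
If $R$ were below a small multiple of $\varepsilon u^3$, Lemma 16 with $s_*=\chi_1/2$ would give $\log M\le t$, a contradiction. ∎

### A.7 Proofs of Propositions 14 and 15

**Lemma 17.** *Let $(g_\omega,s_\omega)$ be a finite family with $|s_\omega|\le1$, and let $\omega,\omega'$ be independent and uniform. For every estimator $\hat s$,*
$$\big(\mathbb E_\omega\mathbb E_{s_\omega}\langle g_\omega,\hat s\rangle\big)^2\le\mathbb E_0\|\hat s\|^2\cdot\mathbb E_{\omega,\omega'}\big[\langle g_\omega,g_{\omega'}\rangle(1+\langle s_\omega,s_{\omega'}\rangle)^N\big].$$

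*Proof.* The likelihood ratio against $s=0$ is $\Lambda_\omega=\prod_i(1+Y_is_\omega(C_i))$. It satisfies $\mathbb E_0\Lambda_\omega\Lambda_{\omega'}=(1+\langle s_\omega,s_{\omega'}\rangle)^N$. Apply Cauchy–Schwarz to $\mathbb E_0\langle\hat s,\mathbb E_\omega g_\omega\Lambda_\omega\rangle$. ∎

*Proposition 14.* Put $\tau=\sqrt{(\log M)/(2N)}\le N^{-1/4}$ and $s_\omega=\tau g_\omega$. Lemma 17 bounds the absolute value of the average of $\mathbb E_{s_\omega}\langle g_\omega,\bar s\rangle$ by
$$N^{-1/4}\big(e^{N\tau^2}/M\big)^{1/2}\le N^{-1/2}.$$
By (6) with $\varepsilon=N^{-1/4}$, some law has risk at least $\tau-O(N^{-1/2})$. Since $M\ge N$, this is at least $\tau/2$ for large $N$. ∎

*Proposition 15.* Let $\ell=\lceil\log N\rceil$, $L=\lfloor(\log_2N)/10\rfloor$ and $N\varepsilon^2=4^{L+1}\ell$. Take a tree of depth $L$ in which each vertex at depth $j-1$ has $\lceil\exp(4^j\ell)\rceil$ children. It has at most $\exp(2\cdot4^j\ell)$ vertices at depth $j$.

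Let $C$ consist of independent uniform signs $\chi_v$, one for each non-root vertex. For a path $\omega=(v_1,\dots,v_L)$, define
$$g_\omega=\sum_j2^{-j}\chi_{v_j},\qquad s_\omega=\sqrt{\frac{\ell}{2N}}\sum_j2^j\chi_{v_j}.$$
The class $\mathcal G=\{g_\omega\}$ satisfies the hypotheses of Theorem 11. Also $|s_\omega|\le1$, $\|s_\omega\|\le\varepsilon$ and $\langle g_\omega,s_\omega\rangle=L\sqrt{\ell/(2N)}$.

Two random paths share exactly $j\ge1$ vertices with probability at most $\exp(-\ell\sum_{i\le j}4^i)$. In that case $(1+\langle s_\omega,s_{\omega'}\rangle)^N\le\exp(\frac\ell2\sum_{i\le j}4^i)$. Disjoint paths contribute zero. The last factor in Lemma 17 is therefore at most $L/N^2$, and (6) gives
$$\mathfrak R\gtrsim L\sqrt{\ell/N}.$$

It remains to bound the hull radius. For $h=\sum a_\omega g_\omega\in T$, let $m(v)$ be the sum of $|a_\omega|$ over paths through $v$. Call a vertex at depth $j\ge1$ *heavy* if $m(v)\ge4^{j-L}$, and *light* otherwise. Non-root ancestors of heavy vertices are heavy.

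Consider a light vertex $v$ at depth $j$ with no light ancestor. Its subtree contributes at most
$$\sum_{i\ge j}4^{-i}m(v)^2\le\tfrac43\,4^{-L}m(v)$$
to $\|h\|^2$. These subtrees are disjoint, so deleting all light vertices changes $h$ by at most $2\cdot2^{-L}$.

The heavy set is determined by its terminal vertices, whose depths satisfy $\sum_i4^{j_i}\le4^L$. There are at most $2^{4^L}$ such depth sequences, and at most $\exp(2\cdot4^L\ell)$ choices of vertices for each. A heavy set has at most $4^L$ vertices, so the unit ball of its span has a $2^{-L}$-net of size at most $(3\cdot2^L)^{4^L}$.

Thus $T$ is covered by $e^{N\varepsilon^2}$ balls of radius $3\cdot2^{-L}$, and $\rho(N\varepsilon^2)\le25\cdot2^{-L}$. It follows that $N^{-1/2}+\varepsilon\bar\rho\lesssim\sqrt{\ell/N}$. Since $L\asymp\log N$, the claim follows. ∎

## References

- C. Ai and X. Chen (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* 71.
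- S. Balakrishnan, E. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- A. Belloni, D. Chen, V. Chernozhukov and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80.
- P. Bickel and Y. Ritov (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.
- O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- V. Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- A. Derumigny and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.
- A. Ghassami, J. Robins and A. Rotnitzky (2025). Debiased ill-posed regression. arXiv:2505.20787.
- L. Goldstein and K. Messer (1992). Optimal plug-in estimators for nonparametric functional estimation. *Ann. Statist.* 20.
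- Y. Gu (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Y. Gu, Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- J. Hartford, G. Lewis, K. Leyton-Brown and M. Taddy (2017). Deep IV. *ICML*.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration. *ICML*.
- L. Hu, C. Peale and O. Reingold (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*.
- M. Kim, C. Kern, S. Goldwasser, F. Kreuter and O. Reingold (2022). Universal adaptability. *PNAS* 119.
- M. Lifshits (2012). Bounds for entropy numbers for some critical operators. *Trans. Amer. Math. Soc.* 364.
- V. Milman and S. Szarek (2001). A geometric approach to duality of metric entropy. *C. R. Acad. Sci. Paris* 332.
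- W. Newey (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62.
- W. Newey and J. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.
- R. Nickl (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* 138.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- D. Shao, A. Soleymani, F. Quinzan and M. Kwiatkowska (2025). Double machine learning for conditional moment restrictions: IV regression, proximal causal learning and beyond. arXiv:2506.14950.
- X. Shen (1997). On methods of sieves and penalization. *Ann. Statist.* 25.
- Z. Shen, N. Kallus, D. Meunier, H. Zenati, A. Gretton and A. Bibaut (2026). Nonparametric instrumental variable analysis without structural equations. arXiv:2604.24660.
- M. van der Laan, D. Benkeser and W. Cai (2023). Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. *Int. J. Biostat.* 19.
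- Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
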